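\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\def\A{\mathcal{A}}
\def\B{\mathcal{B}}
\def\W{\mathcal{W}}
\def\e{{\bf e}}
\def\Ex{{\bf E}}
\def\done{\rule{7pt}{7pt}}

\title{\LARGE \bf On the Equivalence of Fast Convergence and Smooth Lyapunov Functions for Equal-Neighbor Consensus on Connected Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We consider the equal-neighbor consensus algorithm with $n$ agents, switching arbitrarily within a given set of connected undirected graphs. We prove that any common quadratic Lyapunov function that vanishes only at consensus forces the convergence time to be polynomial in $n$, even if the function is merely nonincreasing and arbitrarily ill-conditioned. More generally, for every such set, the convergence time and the least degree of a convex homogeneous polynomial Lyapunov function are each bounded by a polynomial in $n$ and the other. The convergence time bound extends to general stochastic matrices, with polynomial dependence on the reciprocals of their smallest diagonal entry and smallest spectral gap.
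\end{abstract}

\section{Introduction}

We study algorithms in which $n$ agents try to agree on a common value by repeated local averaging, over a communication network that changes with time. Our main case is the equal-neighbor algorithm on connected undirected graphs. Its convergence time is polynomial in $n$ when the graph is fixed, but can be exponential when the graph is allowed to switch.

Olshevsky and Tsitsiklis \cite{OT08} proved that, for $n\geq 8$, no quadratic Lyapunov function is common to all of these graphs, confirming a computation in \cite{JLM03}. They were motivated by the possibility that such a function would lead to good bounds on the convergence time. Two questions underlie this motivation. If a set of graphs does have a quadratic Lyapunov function, must convergence be fast? And if convergence is fast, what kind of Lyapunov function must exist?

In this paper, we answer both questions for an arbitrary set of connected undirected graphs. A quadratic Lyapunov function that vanishes only at consensus always implies a convergence time of $O(n^{13})$, with no assumption on its coefficients or its rate of decrease. This is a special case of an equivalence between three quantities: the convergence time, the best smoothness constant of a Lyapunov function, and the least degree of a convex homogeneous polynomial Lyapunov function. Each of them is bounded by a polynomial in $n$ and either of the other two.

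Section II describes the model and the earlier work. Section III states the main results and proves the bounds on the convergence time. Section IV proves the converse bounds, and discusses the role of the assumptions.

\section{The Agreement Algorithm and Its Convergence Time}

Let $n\geq 2$, and let $\B$ be a nonempty set of $n\times n$ stochastic matrices, that is, nonnegative matrices with unit row sums. Agent $i$ holds a scalar $x_i(t)$, and the vector of these values evolves according to
$$x(t+1)=A(t)x(t),\qquad A(t)\in\B,$$
where the choice of $A(t)$ is arbitrary. We measure disagreement by the span norm
$$S(x)=\max_i x_i-\min_i x_i,$$
which no stochastic matrix can increase. The {\it convergence time} $T(\B)$ is the least $t$ such that
$$S(A_t\cdots A_1x)\leq \frac12 S(x),\qquad \mbox{for all } A_1,\ldots,A_t\in\B \mbox{ and } x\in\Re^n.$$
Thus $T(\B)\lceil\log_2(1/\epsilon)\rceil$ steps multiply the disagreement by at most $\epsilon$.

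Consider an undirected graph on $\{1,\ldots,n\}$ with a self-loop at every node, and let $d_i$ be the number of neighbors of $i$, counting $i$ itself. Its {\it equal-neighbor} matrix has $a_{ij}=1/d_i$ if $j$ is a neighbor of $i$, and $a_{ij}=0$ otherwise. As in \cite{OT08}, we write $\A$ for the set of equal-neighbor matrices of connected graphs. A product of $n-1$ members of $\A$ has all of its entries at least $n^{-(n-1)}$, so $T(\A)$ is finite. It is, however, at least exponential in $n$. This is a result of Cao, Spielman, and Morse, proved in \cite{OT13}; see also \cite{AKL08}.

Polynomial bounds have been derived from quadratic Lyapunov functions of a special kind. If all matrices in $\B$ have the same positive stationary distribution, then the variance of $x$ under that distribution is nonincreasing \cite{OT08}, and its decrease is an explicit sum of squares. This leads to polynomial bounds for doubly stochastic matrices \cite{NOOT09}, and to $T(\B)=O(n^3\log n)$ for sets $\B\subset\A$ in which each node has a fixed degree \cite{C11,OT13}; see \cite{CB20,SS21} for refinements. These arguments use the formula for the Lyapunov function, and do not apply when we only know that one exists.

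For general switched linear systems, a nonincreasing quadratic function does not guarantee convergence, even if each mode is stable; see \cite{DHX11} for qualitative criteria. A margin of stability yields a polynomial Lyapunov function of controlled degree \cite{PJ08}, and there are particular families of systems that require arbitrarily high degree \cite{AJ15,MBC06}. However, low degree does not imply fast convergence. We will see in Section IV that this implication fails even for stochastic matrices, each of which reaches consensus in two steps.

Our contribution is to show that the implication does hold when the agents give some weight to their own values.

\section{The Convergence Time Bound}

Let $\e$ be the vector of all ones. We first specify the Lyapunov functions to be considered, together with a measure of how far they are from being quadratic.

\begin{definition}\label{d:lyap}
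A continuous function $Q:\Re^n\to\Re$ is a {\it Lyapunov function} for $\B$ if:
\begin{itemize}
\item[(a)] For all $x\in\Re^n$ and $a\in\Re$, we have $Q(x+a\e)=Q(x)$ and $Q(ax)=a^2Q(x)$.
\item[(b)] We have $Q(x)>0$ whenever $x$ is not a multiple of $\e$.
\item[(c)] We have $Q(Ax)\leq Q(x)$ for all $A\in\B$ and $x\in\Re^n$.
\end{itemize}
It is {\it $K$-smooth} if, in addition,
\begin{equation}\label{eq:smooth}
Q(x+y)+Q(x-y)\leq 2Q(x)+2KQ(y),\qquad \mbox{for all } x,y\in\Re^n.
\end{equation}
A {\it convex Lyapunov form} is a convex homogeneous polynomial $p$, of even degree $D\geq2$, such that $p^{2/D}$ is a Lyapunov function.
\end{definition}

Setting $x=0$ in (\ref{eq:smooth}) shows that $K\geq1$. A quadratic Lyapunov function is of the form $x^TMx$, where $M$ is nonnegative definite, of rank $n-1$, and $M\e=0$. By the parallelogram law it is $1$-smooth, whatever the eigenvalues of $M$. At the other extreme, $S^2$ is a Lyapunov function for every $\B$, but for $n\geq3$ it is not $K$-smooth for any $K$.

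Let $K(\B)$ be the infimum of the numbers $K$ for which $\B$ has a $K$-smooth Lyapunov function, and let $D(\B)$ be the least degree of a convex Lyapunov form for $\B$.

\begin{theorem}\label{th:main}
There is an absolute constant $c$ such that, for every $n\geq2$ and every nonempty $\B\subset\A$, the numbers $T=T(\B)$, $K=K(\B)$, and $D=D(\B)$ satisfy:
\begin{itemize}
\item[(a)] $T\leq c\,n^{13}K^{3/2}$ and $T\leq c\,n^{13}(D\ln D)^{3/2}$.
\item[(b)] $K\leq 6nT$ and $D\leq 4nT\ln(12T)$.
\end{itemize}
In particular, if $\B$ has a quadratic Lyapunov function, then $T\leq c\,n^{13}$.
\end{theorem}

Part (a) will follow from a result that allows directed graphs, arbitrary weights, and intermittent connectivity. For a stochastic matrix $W$ with eigenvalues $1,\lambda_2,\ldots,\lambda_n$, let
$$H(W)=\sum_{j=2}^n\frac{1}{1-|\lambda_j|}.$$
This quantity involves no switching, and is at most $n$ divided by the spectral gap $1-\max_{j\geq 2}|\lambda_j|$.

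\begin{theorem}\label{th:general}
Let $\B$ be a set of stochastic matrices whose diagonal entries are at least $\alpha>0$, and suppose that $\B$ has a $K$-smooth Lyapunov function. Let $\W$ be a nonempty set of matrices, each a product of $B$ members of $\B$, such that $H(W)\leq H<\infty$ for all $W\in\W$. Then,
$$T(\W)\leq 2^{15}\,\frac{n^2B^2H^3K^{3/2}}{\alpha}\,(\ln 4n)^{9/2}.$$
\end{theorem}

For $B=1$ and $\W=\B$, the theorem says that arbitrary switching is at most polynomially slower than the slowest fixed matrix. For larger $B$, we may let $\W$ consist of the products whose graphs have a strongly connected union. The comparison is then with the slowest such sequence of period $B$.

The proof compares the algorithm with a slightly lazy version of itself, in which each $A$ is replaced by
$$A^{(s)}=(1-s)A+sI,\qquad 0\leq s\leq 1/2.$$
Let us ignore factors that are polynomial in $n$, $B$, $H$, and $1/\alpha$. Smoothness will imply that the lazy algorithm converges in time $K/s$. On the other hand, since the diagonal entries are already positive, the added laziness has little effect on the trajectory during the first $1/s^3$ steps. For $s$ of order $K^{-1/2}$, the lazy algorithm therefore converges while it is still close to the original one.

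We will work in the space $X$ obtained from $\Re^n$ by identifying vectors that differ by a multiple of $\e$. Its dimension is $m=n-1$, and $S$ is a norm on it. A stochastic matrix acts on $X$ with eigenvalues $\lambda_2,\ldots,\lambda_n$. The dual space $X^*$ consists of the row vectors $u$ with $u\e=0$. Given the $K$-smooth Lyapunov function $Q$, we define
$$\|u\|=\max\{ux \mid Q(x)\leq 1\},\qquad u\in X^*.$$
This is a norm, because $\{Q\leq1\}$ is a compact symmetric neighborhood of the origin in $X$. By condition (c), $\|uA\|\leq\|u\|$ for all $A\in\B$.

The next two lemmas are stated under the assumptions of Theorem \ref{th:general}, with $R=4H\ln 4n$. The first is a resolvent bound that does not depend on the shape of the norm; bounds of this type are studied in \cite{DS06}.

\begin{lemma}\label{l:res}
For every $W\in\W$ and $u\in X^*$, we have $\|u\|\leq R\,\|u-uW\|$.
\end{lemma}

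\noindent{\bf Proof:} Let $k_j=\lceil (\ln 4n)/(1-|\lambda_j|)\rceil$, so that $|\lambda_j|^{k_j}\leq 1/(4n)$, and let $k=\sum_{j=2}^n k_j\leq R/2$. The polynomial
$$\prod_{j=2}^n\big(z^{k_j}-\lambda_j^{k_j}\big)$$
is monic of degree $k$. It has real coefficients, since conjugate eigenvalues have the same $k_j$. The absolute values of its nonleading coefficients add up to at most $(1+1/(4n))^{n}-1<1/2$. It is a multiple of the characteristic polynomial of $W$ on $X^*$, and so it annihilates $W$ on that space. Since $\|uW^i\|\leq\|u\|$ for all $i\geq0$, we obtain $\|uW^k\|\leq\|u\|/2$. Hence,
$$\frac12\|u\|\leq\|u-uW^k\|\leq\sum_{i=0}^{k-1}\|(u-uW)W^i\|\leq k\,\|u-uW\|.\quad\done$$

The second lemma combines two classical ideas: the duality between smoothness and uniform convexity \cite{L63}, and the averaging of a nonexpansive map with the identity \cite{K55}.

\begin{lemma}\label{l:strict}
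Let $W=A_1\cdots A_B\in\W$, where $A_k\in\B$, and let $W^{(s)}=A_1^{(s)}\cdots A_B^{(s)}$. Then,
$$\|uW^{(s)}\|\leq \exp\Big(-\frac{s}{4KBR^2}\Big)\|u\|,\qquad \mbox{for all } u\in X^*.$$
\end{lemma}

\noindent{\bf Proof:} Maximizing along each line through the origin shows that $\|u\|^2=\max_x\{2ux-Q(x)\}$. Thus, for $u,v\in X^*$ and any $x,y$, Eq.\ (\ref{eq:smooth}) gives
\begin{eqnarray*}
\|u\|^2+\|v\|^2&\geq&2u(x+y)+2v(x-y)-Q(x+y)-Q(x-y)\\
&\geq&2\big[(u+v)x-Q(x)\big]+2\big[(u-v)y-KQ(y)\big].
\end{eqnarray*}
Maximizing over $x$ and $y$, we obtain
$$\Big\|\frac{u+v}{2}\Big\|^2\leq\frac{\|u\|^2+\|v\|^2}{2}-\frac{\|u-v\|^2}{4K}.$$
We apply this with $v=uA$, where $A\in\B$. Since $uA^{(s)}=(1-2s)v+2s\,(u+v)/2$ and $\|v\|\leq\|u\|$, the convexity of the squared norm yields
\begin{equation}\label{eq:gain}
\|uA^{(s)}\|^2\leq\|u\|^2-\frac{s}{2K}\|u-uA\|^2.
\end{equation}

Now let $u_0=u$, $u_k=u_{k-1}A_k^{(s)}$, and $\delta_k=\|u_{k-1}-u_{k-1}A_k\|$. We have $\|u_k-u_{k-1}\|=(1-s)\delta_k$ and $\|u_k-u_{k-1}A_k\|=s\delta_k$. Since no $A_k$ increases the norm, it follows that $\|u_B-u\|\leq(1-s)\sum_k\delta_k$ and $\|u_B-uW\|\leq s\sum_k\delta_k$. Lemma \ref{l:res} then gives $\|u\|\leq R\sum_k\delta_k$, so that $\sum_k\delta_k^2\geq\|u\|^2/(BR^2)$. Using (\ref{eq:gain}) at each step, we conclude that
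$$\|u_B\|^2\leq\Big(1-\frac{s}{2KBR^2}\Big)\|u\|^2,$$
which implies the result. \done

We now have a contraction, but in a norm about which we know nothing. The usual way of returning to the span norm costs the logarithm of a condition number. The next lemma costs a factor of the dimension instead. It is a version of an inequality of Bochi \cite{B03}; another version with polynomial constants is given in \cite{B21}.

\begin{lemma}\label{l:norms}
Let $\nu$ be any norm on $X$. Let $P_1,\ldots,P_m$ be stochastic matrices such that $\nu(P_kx)\leq r\nu(x)$ for all $k$ and $x$. Then, $S(P_m\cdots P_1x)\leq 2m^2r\,S(x)$ for all $x$.
\end{lemma}

\noindent{\bf Proof:} By John's theorem (see \cite{B02}), there are inner product norms $|\cdot|$ and $|\cdot|'$ on $X$ with
$$|x|\leq S(x)\leq\sqrt m\,|x|,\qquad |x|'\leq\nu(x)\leq\sqrt m\,|x|'.$$
Choose a basis $b_1,\ldots,b_m$ that is orthonormal for $|\cdot|$ and orthogonal for $|\cdot|'$, ordered so that the numbers $\beta_j=|b_j|'$ are nondecreasing. Let $F_j$ be the subspace spanned by $b_1,\ldots,b_j$, with $F_0=\{0\}$.

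Suppose that $y\in F_j$, and let $z$ be the component of $P_ky$ along $b_j,\ldots,b_m$. Then,
$$\beta_j|z|\leq|P_ky|'\leq r\sqrt m\,|y|'\leq r\sqrt m\,\beta_j|y|,$$
so that $S(z)\leq mrS(y)$. In other words, the $S$-distance from $P_ky$ to $F_{j-1}$ is at most $mrS(y)$.

Let $S(x)\leq1$, let $x(k)=P_k\cdots P_1x$, and let $\epsilon_k$ be the $S$-distance from $x(k)$ to $F_{m-k}$. Note that $\epsilon_0=0$ and $\epsilon_k\leq S(x(k))\leq1$. If $y$ is a point of $F_{m-k+1}$ nearest to $x(k-1)$, then $S(y)\leq2$ and $S(x(k)-P_ky)\leq\epsilon_{k-1}$. Therefore $\epsilon_k\leq\epsilon_{k-1}+2mr$, and $S(x(m))=\epsilon_m\leq2m^2r$. \done

It remains to compare the lazy algorithm with the original one, and this is where the diagonal entries are used. The obvious bound on the discrepancy after $t$ steps is of order $st$. This is of no use, because the lazy algorithm is only known to converge once $st$ is large. We need a bound that is sublinear in $t$.

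The exponent $1/3$ below is the one found by Braverman, Garg, and Zamir \cite{BGZ21} for detecting the bias of a coin with limited memory. A sum of pairwise distances was used as a potential, for regular branching programs, in \cite{BRRY14}.

\begin{lemma}\label{l:lazy}
Let $A_1,\ldots,A_t$ be stochastic matrices whose diagonal entries are at least $\alpha$. Then, for every $x$ and every $s\in[0,1/2]$,
$$S\big(A_t\cdots A_1x-A_t^{(s)}\cdots A_1^{(s)}x\big)\leq 2s\Big(\frac{nt}{\alpha^2}\Big)^{1/3}S(x).$$
\end{lemma}

\noindent{\bf Proof:} By translating and scaling, we may assume that $x\in[0,1]^n$ and $S(x)=1$. Fix a coordinate row vector $\mu$, and let $f(\sigma)=\mu A_t^{(\sigma)}\cdots A_1^{(\sigma)}x$. It suffices to show that $|f'(\sigma)|\leq(nt/\alpha^2)^{1/3}$ for $\sigma\in[0,1/2]$.

Fix such a $\sigma$, and define
$$x(k)=A_k^{(\sigma)}\cdots A_1^{(\sigma)}x,\qquad \mu(k)=\mu A_t^{(\sigma)}\cdots A_{k+1}^{(\sigma)},\qquad \Delta_i(k)=|x_i(k)-x_i(k-1)|.$$
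Each $\mu(k)$ is a probability vector. Since $I-A_k=(I-A_k^{(\sigma)})/(1-\sigma)$, we have
\begin{equation}\label{eq:der}
|f'(\sigma)|=\Big|\sum_{k=1}^t\mu(k)(I-A_k)x(k-1)\Big|\leq2\sum_{k=1}^t\sum_{i=1}^n\mu_i(k)\Delta_i(k).
\end{equation}
We bound the last sum by means of the two potentials
$$v(k)=\sum_i\mu_i(k)x_i(k)^2,\qquad w(k)=\sum_{i,l}\mu_i(k)\mu_l(k)\,|x_i(k)-x_l(k)|.$$

Fix $k\geq1$. Let $Y_i=x_J(k-1)$, where $J$ is a random index distributed according to row $i$ of $A_k^{(\sigma)}$, and let $(Y'_i)$ be an independent copy of $(Y_i)$. The mean of $Y_i$ is $x_i(k)$, and $Y_i=x_i(k-1)$ with probability at least $\alpha$. Since $\mu(k-1)=\mu(k)A_k^{(\sigma)}$, we have
$$v(k-1)-v(k)=\sum_i\mu_i(k)\,{\rm var}(Y_i)\geq\alpha\sum_i\mu_i(k)\Delta_i(k)^2.$$
For the same reason, $w(k-1)=\sum_{i,l}\mu_i(k)\mu_l(k)\,\Ex|Y_i-Y'_l|$. By Jensen's inequality, $\Ex|Y_i-Y_l'|\geq|x_i(k)-x_l(k)|$ for $i\neq l$, while $\Ex|Y_i-Y_i'|\geq\Ex|Y_i-x_i(k)|\geq\alpha\Delta_i(k)$. Hence,
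$$w(k-1)-w(k)\geq\alpha\sum_i\mu_i(k)^2\Delta_i(k).$$

We have $v(0)-v(t)\leq f(\sigma)-f(\sigma)^2\leq1/4$. Also, $w(t)=0$ and $w(0)=\int_0^1 2F(1-F)\leq1/2$, where $F$ is the distribution function of $x_i$ under $\mu(0)$. Summing over $k$ gives
$$\sum_{k,i}\mu_i(k)\Delta_i(k)^2\leq\frac1{4\alpha},\qquad \sum_{k,i}\mu_i(k)^2\Delta_i(k)\leq\frac{1}{2\alpha}.$$
Finally, $\mu_i\Delta_i$ is the geometric mean of $\mu_i\Delta_i^2$, $\mu_i^2\Delta_i$, and $1$. H\"older's inequality yields
$$\sum_{k,i}\mu_i(k)\Delta_i(k)\leq\Big(\frac1{4\alpha}\cdot\frac1{2\alpha}\cdot nt\Big)^{1/3}=\frac12\Big(\frac{nt}{\alpha^2}\Big)^{1/3},$$
and the result follows from (\ref{eq:der}). \done

\vspace{5pt}
\noindent{\bf Proof of Theorem \ref{th:general}:} Let
$$\ell_0=2^{15}\,\frac{nB^2H^3K^{3/2}}{\alpha}(\ln 4n)^{9/2},\qquad \ell=\lceil\ell_0\rceil,\qquad s=\frac18\Big(\frac{\alpha^2}{n^2B\ell}\Big)^{1/3}.$$
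Then,
\begin{equation}\label{eq:sl}
s\ell=\frac{1}{8B^{1/3}}\Big(\frac{\alpha\ell}{n}\Big)^{2/3}\geq2^7KBH^2(\ln4n)^3=8KBR^2\ln4n.
\end{equation}
Let $P$ be a product of $m\ell$ members of $\W$. It is a product of $Bm\ell$ members of $\B$, and we let $\tilde P$ be the result of replacing each such factor $A$ by $A^{(s)}$. By Lemma \ref{l:lazy} and the choice of $s$,
$$S(Px-\tilde Px)\leq\frac14S(x).$$

Write $\tilde P=P_m\cdots P_1$, where each $P_k$ is a product of $\ell$ matrices of the form $W^{(s)}$. By Lemma \ref{l:strict} and Eq.\ (\ref{eq:sl}), we have $\|uP_k\|\leq r\|u\|$ with $r=1/(16n^2)$. Thus the norm $\nu(x)=\max\{ux\mid \|u\|\leq1\}$ satisfies $\nu(P_kx)\leq r\nu(x)$, and Lemma \ref{l:norms} gives $S(\tilde Px)\leq S(x)/8$. It follows that $S(Px)\leq S(x)/2$. Since $\ell_0\geq n$, we conclude that $T(\W)\leq m\ell\leq n\ell_0$. \done

\vspace{5pt}
To handle polynomials, we show that a convex form is smooth with a constant that depends only on its degree. The argument follows the approach of Harris \cite{H97} to Markov inequalities in normed spaces.

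\begin{lemma}\label{l:form}
If $p$ is a convex Lyapunov form of degree $D$, then $Q=p^{2/D}$ is $K$-smooth with $K=e^7D\ln D$.
\end{lemma}

\noindent{\bf Proof:} The function $\nu=p^{1/D}$ is a norm on $X$, because the set $\{p\leq1\}$ is convex. Let $\nu(x)=\nu(y)=1$, and consider the polynomials $q(\tau)=p(x+\tau y)$ and $g=q'/D$. For real $\tau$, the function $\nu(x+\tau y)$ is $1$-Lipschitz and at most $1+|\tau|$, so that $|g(\tau)|\leq(1+|\tau|)^{D}$.

We use the Poisson inequality, valid for every polynomial $g$ and all real $a,b$:
$$\ln|g(a+ib)|\leq\frac1\pi\int_{-\infty}^\infty\frac{\ln|g(a+b\tau)|}{1+\tau^2}\,d\tau.$$
Let $h=1/(D\ln D)<1$, and suppose that $|a+ib|\leq h$. Then $\ln(1+|a+b\tau|)\leq h+\min\{h|\tau|,\sqrt{h|\tau|}\}$, and therefore
$$\ln|g(a+ib)|\leq D\Big(h+\frac2\pi\int_0^{1/h}\frac{h\tau\,d\tau}{1+\tau^2}+\frac2\pi\int_{1/h}^\infty\frac{\sqrt{h\tau}}{\tau^2}\,d\tau\Big)\leq Dh\Big(3+\ln\frac1h\Big)\leq7.$$
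Cauchy's estimate gives $|g'(0)|\leq e^7/h=K$. Since $q(0)=1$ and $2/D\leq1$, we obtain
$$(q^{2/D})''(0)\leq\frac2D\,q''(0)=2g'(0)\leq2K.$$

By homogeneity, the second derivative of $Q$ in any direction $y$, at any nonzero point of $X$, is at most $2KQ(y)$. Integrating twice gives (\ref{eq:smooth}) when $x$ and $y$ are linearly independent in $X$. When they are dependent, (\ref{eq:smooth}) follows from condition (a) of Definition \ref{d:lyap}. \done

\vspace{5pt}
\noindent{\bf Proof of Theorem \ref{th:main}(a):} Let $A\in\A$. It is the transition matrix of a reversible Markov chain, and its diagonal entries are at least $1/n$. Its eigenvalues are thus real and, by Gershgorin's theorem, at least $-1+2/n$. It follows that $1/(1-|\lambda_j|)\leq 1/(1-\lambda_j)+n/2$.

We use two standard identities \cite[Ch.~3]{AF}. First, $\sum_{j\geq2}1/(1-\lambda_j)$ is the expected hitting time between two nodes drawn independently from the stationary distribution. Second, the expected commute time between two nodes is $\sum_i d_i$ times their effective resistance, and is therefore at most $n^2(n-1)$. Hence,
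$$H(A)\leq \frac{n^2(n-1)}2+\frac{n(n-1)}2\leq n^3.$$
Theorem \ref{th:general}, with $B=1$, $\W=\B$, and $\alpha=1/n$, now gives $T\leq2^{15}n^{12}(\ln4n)^{9/2}K^{3/2}$. This proves the first inequality, and the second follows from Lemma \ref{l:form}. \done

\section{Conditions for the Existence of a Smooth Lyapunov Function}

Is fast convergence also sufficient for a smooth Lyapunov function to exist? This direction is easier, and holds for every set $\B$ of stochastic matrices with $T=T(\B)<\infty$. The method is a known one: we construct a contracting norm and approximate it, as is done for the joint spectral radius in \cite{PJ08}.

\vspace{5pt}
\noindent{\bf Proof of Theorem \ref{th:main}(b):} Let $\epsilon=1/(4T)$, and define
$$\nu(x)=\sup\big\{2^{k/T}S(A_k\cdots A_1x)\ \big|\ k\geq0,\ A_1,\ldots,A_k\in\B\big\}.$$
This is a norm on $X$ with $S\leq\nu\leq2S$. For every $A\in\B$, we have
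\begin{equation}\label{eq:contr}
\nu(Ax)\leq2^{-1/T}\nu(x)\leq(1-2\epsilon)\nu(x).
\end{equation}

Let $V(x)=\sum_i(x_i-\bar x)^2$, where $\bar x$ is the average of the $x_i$. Then $S^2/2\leq V\leq nS^2/4$. Define
$$Q(x)=\min_y\big\{\nu(y)^2+16T\,V(x-y)\big\}.$$
This function is convex, satisfies condition (a) of Definition \ref{d:lyap}, and is at most $\nu^2$. Since $\nu^2\leq8V$, the triangle and Cauchy--Schwarz inequalities give, for every $y$,
$$\nu(x)^2\leq(1+2\epsilon)\big(\nu(y)^2+2T\nu(x-y)^2\big)\leq(1+2\epsilon)\big(\nu(y)^2+16T\,V(x-y)\big).$$
Thus $\nu^2\leq(1+2\epsilon)Q$, and (\ref{eq:contr}) shows that $Q$ is a Lyapunov function. If we use the minimizer for $x$ at the points $x\pm z$, the parallelogram law for $V$ gives
$$Q(x+z)+Q(x-z)\leq2Q(x)+32T\,V(z).$$
Since $V\leq n\nu^2/4\leq3nQ/8$, the function $Q$ is $6nT$-smooth.

For the bound on the degree, let $U$ be a maximal $\epsilon$-separated subset of the unit ball of the norm dual to $\nu$. A comparison of volumes shows that $|U|\leq(3/\epsilon)^m=(12T)^m$. By maximality, $\max_{u\in U}ux\geq(1-\epsilon)\nu(x)$. Let $k$ be the least even integer with $k\geq4mT\ln(12T)$, and let $p(x)=\sum_{u\in U}(ux)^k$. This polynomial is convex, and
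$$(1-\epsilon)\nu(x)\leq p(x)^{1/k}\leq|U|^{1/k}\nu(x)\leq e^{\epsilon}\nu(x).$$
Since $e^\epsilon(1-2\epsilon)\leq1-\epsilon$, Eq.\ (\ref{eq:contr}) implies that $p(Ax)\leq p(x)$ for all $A\in\B$. Hence $D\leq k\leq4nT\ln(12T)$. \done

\vspace{5pt}
We end with some comments on the scope of these results.
\begin{itemize}
\item[(a)] Theorem \ref{th:main} turns every superpolynomial lower bound on the convergence time of subsets of $\A$ into a nonexistence theorem. For example, \cite[Prop.~12]{OT13} gives, for even $n$, a set $\B$ of only $n/2$ connected graphs with $2T(\B)+n/2\geq2^{n/2}/8$. For this set, $K(\B)$ and $D(\B)$ are at least $2^{n/3}/n^{O(1)}$. Unlike the argument in \cite{OT08}, this one does not require $\B$ to be invariant under renaming of the agents.

\item[(b)] Theorem \ref{th:general} fails without positive diagonal entries. Label four agents by pairs $(a,b)\in\{0,1\}^2$, and let $(Ax)_{(a,b)}=(x_{(b,0)}+x_{(b,1)})/2$. Both $A$ and $A^T$ are doubly stochastic, so $V$ is a quadratic Lyapunov function for $\{A,A^T\}$. Each of the two matrices reaches consensus in two steps. However, the vector $x_{(a,b)}=a$ satisfies $A^TAx=x$, so the convergence time of the pair is infinite.

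\item[(c)] In Theorem \ref{th:main}(a), connectivity at every step cannot be weakened to connectivity over intervals. Place two agents at each level $k=-L,\ldots,L$, and give each the weight $(3/2)^{|k|}$. For each agent at a nonzero level, form the graph that joins it to the two agents at the adjacent level closer to zero, and has no other edges except self-loops. The union of these $4L$ graphs is connected. All of their equal-neighbor matrices conserve the weighted sum of the values, so they have a common quadratic Lyapunov function \cite[Sec.~IV]{OT08}.

Start with the value $1$ at the positive levels and $0$ elsewhere. In one step, the weighted sum over the positive levels changes by at most $1$, and the same is true of the negative levels. Each side has total weight at least $2(3/2)^L$, so $S(x(t))\geq1-t(2/3)^L$. Thus the dependence on $H$ in Theorem \ref{th:general} cannot be removed.

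\item[(d)] We do not claim that the exponents $13$ and $3/2$ are best possible. We also leave open whether the degree of a nonconvex polynomial Lyapunov function gives a polynomial bound on the convergence time. Theorem \ref{th:general} does not assume convexity, but our proof of Lemma \ref{l:form} uses it.
\end{itemize}

\end{document}
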